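# Resting Shapes and Condensation of Agents with Simple Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete gathering algorithm of Barel, Dagès, Manor and Bruckstein, each of $n$ agents in the plane repeatedly picks a random heading and jumps forward if nobody is behind it. We ask which shapes such a swarm can hold, and whether it can contract to much less than the length of one jump. Call a convex body a *resting shape* if, from suitable initial positions and with probability tending to one as $n\to\infty$, the convex hull of the agents stays arbitrarily close to it for any fixed multiple of $n$ steps. For unit jumps we prove that the resting shapes are exactly the bodies of constant width one. If the jump lengths are instead drawn independently from a bounded distribution without atoms, however narrow, then there is no resting shape and the swarm condenses. For fixed $\varepsilon>0$ and bounded initial spread, with high probability all but $\varepsilon n$ agents come to lie within $\varepsilon$ of the initial centroid in $O(n)$ steps. These condensed episodes recur. We do not prove that they occupy most of the time.

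## 1. Introduction

We study a swarm of anonymous, memoryless agents whose only sensor reports whether the half-plane behind them is empty. At every step each agent turns to a random heading, and it jumps forward if the sensor detects nobody. Our subject is the geometry of the cluster that these agents form.

Gathering has been analyzed under many models of sensing and motion, see [1, 4, 5, 8] and the survey [3]. The rule above, with jumps of length $1$, was introduced by Barel, Dagès, Manor and Bruckstein [2]. They proved convergence for a continuous variant. In simulations of the jumping rule they found a cluster whose enclosing radius fluctuates around $1/2$. This suggests that the swarm settles into a disc, and that the jump length limits how tightly it can gather. We examine both suggestions for a large number $n$ of agents. On average one agent jumps per step, so the natural unit of time is $n$ steps.

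Our first result concerns unit jumps. While the convex hull contains a fixed disc, its width is close to $1$ in every direction at most steps of any period that is long compared to $n$ (Theorem 6). Conversely, every body of constant width $1$ is held, from suitable initial positions, for any fixed multiple of $n$ steps (Theorem 7). Both statements hold with high probability. On this time scale a Reuleaux triangle persists just as a disc does.

Our second result is that this picture depends on the jumps being exact. Let their lengths have a bounded atomless distribution, for example the uniform one on $[0.99,1]$. From a bounded initial spread, with high probability, all but $\varepsilon n$ agents then collect in a disc of radius $\varepsilon$ within a time linear in $n$ (Theorem 12). Imprecise motion thus lets the swarm gather far below its step size, although no agent need ever make a short move.

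Two earlier models are close to ours. Rabinovich and Bruckstein [7] consider agents on a line whose two extreme members make unit jumps, and prove that the others gather in a unit interval. No question of shape arises there. Grinfeld, Volkov and Wade [6] repeatedly replace the point farthest from the centroid by an independent uniform point, and prove that all points but one converge to a common limit. In their model fresh points are supplied everywhere by assumption, and a sum of squared distances decreases monotonically. We also use the sum of squared distances, but here it is not monotone, and the landing points depend on the hull.

Our main tool is the following observation. If the hull is narrower than the longest jump in some direction, a single agent can zigzag out of the swarm and return to any prescribed place. In particular it can land deep inside the hull, where it is trapped. The supply of agents is finite, so narrow hulls must be rare.

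## 2. The jumping algorithm

### 2.1. Sensing and the Motion Law

There are $n\ge2$ agents, at distinct points $p_1(k),\dots,p_n(k)\in\mathbb R^2$ at time $k$. The *jump law* $\nu$ is a probability measure on $(0,1]$ whose support contains $1$. For bounded jumps this is only a choice of the unit of length.

Step $k$ leads from time $k$ to time $k+1$. In it, agent $i$ draws a uniform unit vector $u_i$, the direction of its back, and a length $\ell_i\sim\nu$. All draws are independent. Then

$$
p_i(k+1)=\begin{cases}p_i(k)-\ell_iu_i,&\text{if }\langle p_i(k),u_i\rangle>\langle p_j(k),u_i\rangle\text{ for all }j\ne i,\\ p_i(k),&\text{otherwise.}\end{cases}
$$

The algorithm of [2] is the case $\ell_i\equiv1$ of *unit jumps*. The positions remain distinct almost surely.

Let $\mathcal F_k$ be the history up to time $k$, and let $\sigma$ be the uniform probability measure on the unit circle. Write $K_k$ for the convex hull of the agents and $h_k(u)=\max_i\langle p_i(k),u\rangle$ for its support function. The maximizing position $x_k(u)$ is unique for all but finitely many $u$. The width in direction $u$ is $w_k(u)=h_k(u)+h_k(-u)$, and the mean width is $W_k=\int w_k\,d\sigma$. Note that $W_k\ge\frac2\pi\operatorname{diam}K_k$.

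An agent jumps exactly when its vector $u_i$ falls in the interior of its normal cone. These cones partition the circle, so

$$
\mathbb E\Big[\sum_{i\text{ jumps at step }k}f(p_i(k),u_i,\ell_i)\,\Big|\,\mathcal F_k\Big]=\iint f(x_k(u),u,\ell)\,d\sigma(u)\,d\nu(\ell). \tag{1}
$$

Given $\mathcal F_k$, the agents jump independently, with probabilities that are at most $1/2$ and sum to $1$. The number of jumps in a step therefore has second moment at most $2$. Also, since $1-x\ge4^{-x}$ on $[0,1/2]$,

$$
\text{any given set of agents all stay put in a step with probability at least }1/4. \tag{2}
$$

A *convex body* is a compact convex set with nonempty interior. We call a convex body $K$ a *resting shape* if the following holds for every $\varepsilon>0$ and every integer $L\ge1$. There are initial constellations of $n$ agents for which, with probability tending to $1$ as $n\to\infty$, the hull $K_k$ is within Hausdorff distance $\varepsilon$ of $K$ for all $k\le Ln$.

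### 2.2. Typical Behavior

**Lemma 1.** *Let $Z_k$ be $\mathcal F_{k+m}$-measurable, with $\mathbb EZ_k^2\le v$. For every $a>0$,*

$$
\Pr\Big(\max_{0\le s\le t\le T}\Big|\sum_{k=s}^{t-1}\big(Z_k-\mathbb E[Z_k\mid\mathcal F_k]\big)\Big|>a\Big)\le\frac{4m^2vT}{a^2}.
$$

*Proof.* The terms in each residue class modulo $m$ are martingale differences. Apply Doob's inequality to each class at level $a/(2m)$. ∎

Let $c_k$ be the centroid, and put $V_k=\sum_i|p_i(k)-c_k|^2$. Fix $D\ge2$, and consider an initial constellation with $V_0\le D^2n$ and a horizon $T\ge1$. We say that a statement about times in $[0,T]$ holds **typically** if its probability is at least

$$1-CT/n^2.$$

Here $C$ may depend on $\nu$, $D$ and the parameters of the statement, but not on $n$, $T$ or the initial constellation. Typical statements thus hold with probability tending to $1$ over any horizon $T=o(n^2)$. A bounded number of them can be combined, and in proving them we may assume that $n$ is large.

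### 2.3. The Lyapunov Function

Put

$$\bar\ell=\mathbb E\ell,\qquad w_*=\mathbb E\ell^2/\mathbb E\ell,\qquad \omega_k=\min\{W_k,4/\pi\},\qquad C_0=3D^2/\bar\ell .$$

We have $w_*\le1$, with equality only for unit jumps.

**Lemma 2.** *Let $\eta>0$. Typically, for all $s\le t$,*

$$
|c_t-c_0|\le\eta,\qquad V_t\le2D^2n,\qquad \sum_{k=s}^{t-1}(\omega_k-w_*)\le C_0n. \tag{3}
$$

*Proof.* By (1) the centroid is a martingale. Lemma 1, applied to the coordinates of $n(c_{k+1}-c_k)$, gives the first bound.

Next, $V_{k+1}\le\sum_i|p_i(k+1)-c_k|^2\le V_k+Z_k$, where

$$Z_k=\sum_{i\text{ jumps}}\Big(\ell_i^2-2\ell_i\min\{\langle p_i(k)-c_k,u_i\rangle,\,2\}\Big).$$

The inner products here are nonnegative, so the summands are bounded. By (1),

$$\mathbb E[Z_k\mid\mathcal F_k]=\bar\ell\Big(w_*-2\int\min\{h_k(u)-\langle c_k,u\rangle,\,2\}\,d\sigma\Big).$$

If all agents are within distance $2$ of $c_k$, twice the integral equals $W_k$. Otherwise the integrand is at least $2\langle e,u\rangle_+$ for some unit vector $e$, and twice the integral is at least $4/\pi$. Hence

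$$
\mathbb E[Z_k\mid\mathcal F_k]\le\bar\ell(w_*-\omega_k)\le 1,\qquad\text{and}\qquad \mathbb E[Z_k\mid\mathcal F_k]\le-\bar\ell/4\ \text{ if }V_k>4n. \tag{4}
$$

By Lemma 1, typically $V_t\le V_s+\sum_{k=s}^{t-1}\mathbb E[Z_k\mid\mathcal F_k]+n$ for all $s\le t$. Taking the last $s\le t$ with $V_s\le D^2n$ gives $V_t\le D^2n+1+n\le2D^2n$. Taking an arbitrary $s$ and using $V_t\ge0$ then gives the third bound. ∎

### 2.4. Narrow Constellations

For $\alpha\in(0,1)$, call step $k$ *$\alpha$-narrow* if $W_k\le4/\pi$ and $w_k(u)\le1-\alpha$ for some $u$. Let $N_\alpha(s,t)$ count the $\alpha$-narrow steps $k$ with $s\le k<t$.

**Lemma 3.** *There are an integer $m$ and a number $\beta_0>0$, depending only on $\alpha$ and $\nu$, with the following property. Suppose that step $k$ is $\alpha$-narrow, and that $E$ is a Borel set all of whose points are within distance $1$ of $K_k$. Then, given $\mathcal F_k$, some agent lands in $E$ during steps $k,\dots,k+m-1$ with probability at least $\beta_0\operatorname{area}(E)$.*

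The proof constructs the zigzag route and is given in Appendix A. The constants do not depend on $n$ or on the arrangement of the agents inside the hull. We write $\beta=\beta_0/m$.

**Lemma 4.** *Fix a bounded Borel function $f\ge0$ with bounded support. Typically,*

$$
\beta\,N_\alpha(s,t)\int_{\mathbb R^2}f\ \le\ \sum_{k=s}^{t-1}\int f(x_k(u))\,d\sigma(u)+(\|f\|_\infty+3)\,n
$$

*whenever the support of $f$ lies within distance $1$ of $K_k$ for all $s\le k<t$. The constant in "typically" is unchanged by rigid motions of $f$.*

*Proof.* Let $Z_k$ be the sum of $f$ over the landing points of steps $k,\dots,k+m-1$. Lemma 3, applied to the level sets of $f$, gives $\mathbb E[Z_k\mid\mathcal F_k]\ge\beta_0\int f$ at each narrow step of the interval. A landing is counted in at most $m$ of the variables $Z_s,\dots,Z_{t-m}$. By Lemma 1, the sum of $f$ over all landing points of the interval is therefore typically at least

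$$\frac1m\Big(\beta_0\big(N_\alpha(s,t)-m\big)\int f-n\Big)\ge\beta N_\alpha(s,t)\int f-2n.$$

By (1) and Lemma 1, the sum of $f$ over the take-off points is typically at most $\sum_k\int f(x_k(u))\,d\sigma+n$. The first sum minus the second equals $\sum_i\big(f(p_i(t))-f(p_i(s))\big)$, which is at most $n\|f\|_\infty$. ∎

**Corollary 5.** *Fix an open disc $B$ of radius $\eta$. Typically, $N_\alpha(s,t)\le4n/(\pi\beta\eta^2)$ whenever $B\subset K_k$ for all $s\le k<t$.*

*Proof.* Take $f=\mathbf 1_B$. No point $x_k(u)$ lies in $B$. ∎

## 3. Unit jumps

In this section all jumps have length $1$, so $w_*=1$. By Lemma 2 the mean width cannot be much above $1$ on average. By Corollary 5 no width is often below $1$ while the hull contains a fixed disc. Together these facts determine the width in every direction.

**Theorem 6.** *Assume unit jumps and $V_0\le D^2n$. Let $\varepsilon\in(0,1)$, and fix an open disc $B$ of radius $\eta$. There is $C'=C'(\varepsilon,\eta,D)$ such that the following holds typically. Whenever $B\subset K_k$ for all $s\le k<t$, all but at most $\varepsilon(t-s)+C'n$ of these steps satisfy*

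$$|w_k(u)-1|\le\varepsilon\quad\text{for every direction }u. \tag{5}$$

*Proof.* Put $\zeta=\varepsilon^2/(8\pi)$ and $\alpha=\varepsilon\zeta$. At a step that is not $\alpha$-narrow we have $\omega_k-1\ge-\alpha$. We claim that if (5) also fails at such a step, then $\omega_k-1\ge\zeta-\alpha$.

This is clear if $W_k>4/\pi$. Otherwise $w_k>1-\alpha$ everywhere, and $w_k>1+\varepsilon$ somewhere. The diameter is at most $2$, so $w_k$ is $2$-Lipschitz and is at least $1+\varepsilon/2$ on an arc of length $\varepsilon/2$. Integration proves the claim.

Let $M$ count the non-narrow steps that violate (5). By (3),

$$\zeta M-\alpha(t-s)-N_\alpha(s,t)\le C_0n.$$

Corollary 5 now gives $M+N_\alpha(s,t)\le\varepsilon(t-s)+C'n$. ∎

At a step satisfying (5), the enclosing radius is at least $(1-\varepsilon)/2$, and by Jung's theorem it is at most $(1+\varepsilon)/\sqrt3$.

For the disc $B=B(c_0,\eta)$, the hypothesis of Theorem 6 typically fails only when the swarm is nearly collinear. Indeed, suppose that $B\not\subset K_t$ and $|c_t-c_0|\le\eta$. Then for some unit vector $e$ the numbers $y_i=\langle p_i(t)-c_0,e\rangle$ satisfy

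$$
y_i\le\eta\ \text{ for all }i,\qquad \sum_i(\eta-y_i)\le2\eta n. \tag{6}
$$

### 3.1. Proof of Persistence

**Theorem 7.** *For unit jumps, a convex body $K$ is a resting shape if and only if it has constant width $1$. In that case the initial constellations can be chosen so that, with probability tending to $1$, every agent also stays within $\varepsilon$ of $\partial K$ up to time $Ln$.*

*Proof.* Let $K$ be a resting shape containing a disc of radius $2\eta$, and let $\varepsilon<\min\{\eta,1/2\}$. Every hull within $\varepsilon$ of $K$ contains the concentric disc of radius $\eta$. Apply Theorem 6 with $D=\operatorname{diam}K+2$ and $T=Ln$, where $L>2C'$. It shows that some hull within $\varepsilon$ of $K$ satisfies (5). All widths of $K$ are therefore within $3\varepsilon$ of $1$, and $\varepsilon$ is arbitrary.

Conversely, let $K$ have constant width $1$. A unit jump along an inward normal takes $\partial K$ to itself, and opposite jumps occur at equal rates. A finite swarm only approximates $K$, however, and we must show that the errors stay small.

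#### 3.1.1. Preliminaries

Write $u=u(\theta)=(\cos\theta,\sin\theta)$ and $u^\perp=u'(\theta)$, and regard support functions as functions of $\theta$. Let $h$ be that of $K$. Smoothing $h$ by convolution and mixing it with the constant $1/2$ preserves constant width, and changes $K$ and $\partial K$ arbitrarily little. So we may assume that $h$ is smooth and that the radius of curvature $r=h+h''$ satisfies

$$r(\theta)\ge r_0>0,\qquad r(\theta)+r(\theta+\pi)=1.$$

The boundary is parametrized by $\Gamma=hu+h'u^\perp$, and $\Gamma(\theta)-u(\theta)=\Gamma(\theta+\pi)$. Integrating $\Gamma'=ru^\perp$ gives

$$
r_0\big(1-\cos(\theta-\phi)\big)\le h(\theta)-\langle\Gamma(\phi),u(\theta)\rangle\le1-\cos(\theta-\phi). \tag{7}
$$

For $z$ near $\partial K$, let $\Gamma(\vartheta(z))$ be the nearest boundary point. Let $F(z)$ be $r(\vartheta(z))$ times the signed distance from $z$ to $\partial K$, taken positive outside $K$. Both $\vartheta$ and $F$ are smooth near $\partial K$.

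**Lemma 8.** *Let $\mu>0$ be small. Suppose that $z=\Gamma(\theta)+gu+\xi u^\perp$ is within $\mu$ of $\partial K$ and that $g\ge-\mu$. Put $z^*=z-u$. Then $z^*$ is within $O(\mu)$ of $\partial K$, and*

$$\vartheta(z)=\theta+O(\sqrt\mu),\qquad \vartheta(z^*)=\theta+\pi+O(\sqrt\mu),$$

$$F(z)=r(\theta)g+\tfrac12\xi^2+O(\mu^{3/2}),\qquad F(z^*)=-(1-r(\theta))g+\tfrac12\xi^2+O(\mu^{3/2}).$$

*The implied constants depend only on $K$.*

*Proof.* Clearly $|g|\le\mu$. By (7), $r_0(1-\cos(\theta-\vartheta(z)))\le2\mu$. This gives the estimate for $\vartheta(z)$, and hence $\xi=O(\sqrt\mu)$. Since

$$z^*=\Gamma(\theta+\pi)-g\,u(\theta+\pi)-\xi\,u^\perp(\theta+\pi),$$

the estimate for $\vartheta(z^*)$ follows. At a boundary point, $F$ vanishes, its gradient is $ru$, and its second derivative along the tangent line is $r\cdot r^{-1}=1$. Taylor's formula at $\Gamma(\theta)$ and at $\Gamma(\theta+\pi)$ gives the two expansions. The second one shows that $z^*$ is within $O(\mu)$ of $\partial K$. ∎

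Start the agents at the points $\Gamma(2\pi i/n)$, and fix $L$. Until the end of this section, constants may depend on $K$ and $L$, and $n$ is large.

Let $\mathcal E$ be the following event: for every arc $I$ and every $t\le Ln$, the number of jumps before time $t$ with $u_i\in I$ differs from $t\sigma(I)$ by at most $n^{4/5}$. Then $\Pr(\mathcal E)\to1$. To see this, apply (1) and Lemma 1, with $a=n^{3/4}$, to the arcs $[0,2\pi j/\lceil n^{1/4}\rceil]$, and use monotonicity for the other arcs.

Let $\mathcal H(t,\lambda)$ be the event that, at all times $k\le t$, every agent is within $\lambda$ of $\partial K$ and $h_k\ge h-\lambda$. We advance this event in stages whose length is proportional to $n$. Throughout, $n^{-1/4}\le\lambda\le n^{-1/5}$. The first lemma controls the hull from inside.

**Lemma 9.** *There are constants $\kappa,C_1>0$ such that, on $\mathcal E\cap\mathcal H(t,\lambda)$,*

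$$h_k\ge h-C_1\lambda\qquad\text{for }t\le k\le t':=\min\{t+\lfloor\kappa n\rfloor,Ln\}.$$

*Proof.* By Lemma 8, a jump before time $t$ with $u_i=u(\theta)$ changes $\vartheta$ from $\theta+O(\sqrt\lambda)$ to $\theta+\pi+O(\sqrt\lambda)$. On $\mathcal E$, the numbers of arrivals in an arc and departures from it therefore differ by $O(n\sqrt\lambda)$. So at time $t$ each arc $I$ contains the parameters $\vartheta$ of at least $n\sigma(I)-C_2n\sqrt\lambda$ agents, for some $C_2\ge1$.

Divide the circle into equal arcs of a length $d$ between $4\pi C_2\sqrt\lambda$ and $8\pi C_2\sqrt\lambda$. Each of them holds at least $nd/(4\pi)$ agents. Call an agent *old* if it has not moved since time $t$. While every arc holds an old agent, (7) gives

$$h_k\ge h-\lambda-d^2/2\ge h-2d^2 .$$

By Lemma 8 with $\mu=2d^2$, an old agent can then jump only with $\theta$ within $C_3d$ of its own parameter.

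Set $\kappa=1/(4+8C_3)$. On $\mathcal E$, the number of jumps between $t$ and $t'$ with $\theta$ within $C_3d$ of a given arc is at most

$$\frac{\kappa n(1+2C_3)d}{2\pi}+2n^{4/5}=\frac{nd}{8\pi}+2n^{4/5}<\frac{nd}{4\pi}.$$

By induction on $k$, every arc keeps an old agent up to time $t'$. ∎

#### 3.1.2. A Lyapunov Function for the Outliers

Put $J=\lceil2L/\kappa\rceil$ and $\gamma=1/(20J)$, and fix an integer $q\ge4/\gamma$.

**Lemma 10.** *The probability that $\mathcal E\cap\mathcal H(t,\lambda)$ holds but $\mathcal H(t',\lambda n^\gamma)$ fails is $O(1/n)$.*

*Proof.* Condition on a history up to time $t$ for which $\mathcal H(t,\lambda)$ holds. Define

$$\Phi_k=\sum_iF(p_i(k))_+^{\,q},\qquad \Lambda=\lambda n^{\gamma/2}.$$

Then $\Phi_t\le n\lambda^q$ and $\Lambda^{3/2}\le\lambda$. Let $\tau$ be the first $k\ge t$ at which $\Phi_k>\Lambda^q$, or the bound $h_k\ge h-C_1\lambda$ fails, or $k=t'$.

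For $t\le k<\tau$, a vertex of $K_k$ outside $K$ is within $\Lambda/r_0$ of $\partial K$, and a vertex inside $K$ is within $C_1\lambda$ of $\partial K$. Thus Lemma 8 applies with $\mu=\Lambda/r_0$ to every possible jump. Inductively, all agents stay within $O(\Lambda)$ of $\partial K$ up to and including time $\tau$. In particular $\Phi_k$ is well defined until then.

Fix $t\le k<\tau$ and put $g=h_k-h$. For all but finitely many $\theta$ we have $x_k(u)=\Gamma+gu+g'u^\perp$. Define

$$G=g+C_1\lambda\ge0,\qquad \varphi=rG+\tfrac12(g')^2 .$$

Lemma 8 gives $F(x_k(u))\ge\varphi-C\lambda$ and $F(x_k(u)-u)\le\varphi-rG+C\lambda$. Since $0\le\varphi-rG\le\varphi$, we have $(\varphi-rG)^q\le\varphi^q-r_0G\varphi^{q-1}$. Hence

$$
F(x_k(u)-u)_+^{\,q}-F(x_k(u))_+^{\,q}\le-r_0G\varphi^{q-1}+C\lambda(\varphi+\lambda)^{q-1}. \tag{8}
$$

The negative term vanishes where $G=0$, but convexity of the hull makes it large on average. The function $g'$ has finitely many jumps, all upward, and between them $g''=-g-r\ge-2$. Integration by parts around the circle gives

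$$\int(g')^{2q}\,d\theta=-\int G\,d\big[(g')^{2q-1}\big]\le4q\int G\,(g')^{2q-2}\,d\theta .$$

Together with $G\le\varphi/r_0$ and $(g')^2\le2\varphi$, this yields $\int\varphi^q\le C\int G\varphi^{q-1}$. By (1) and (8), for some constant $c>0$,

$$\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]\le\int\Big(-c\,\varphi^q+C\lambda(\varphi+\lambda)^{q-1}\Big)d\sigma=O(\lambda^q).$$

The last bound is an upper bound, obtained by maximizing the integrand over $\varphi\ge0$.

It follows that $\mathbb E\Phi_\tau=O(n\lambda^q)$, and so $\Pr(\Phi_\tau>\Lambda^q)=O(n^{1-q\gamma/2})=O(1/n)$. If $\Phi_\tau\le\Lambda^q$ and $\mathcal E$ holds, then $\tau=t'$ by Lemma 9. Both $O(\Lambda)$ and $C_1\lambda$ are smaller than $\lambda n^\gamma$, so $\mathcal H(t',\lambda n^\gamma)$ holds. ∎

We can now finish the proof of Theorem 7. The event $\mathcal H(0,n^{-1/4})$ holds by (7). At most $J$ applications of Lemma 10 show that $\mathcal H(Ln,n^{-1/5})$ has probability tending to $1$. On that event, up to time $Ln$, the hull is within $n^{-1/5}$ of $K$ and every agent is within $n^{-1/5}$ of $\partial K$. ∎

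## 4. Random jump lengths

Suppose now that $\nu$ is not a point mass. Then $w_*<1$, and Lemma 2 forces narrow steps to be frequent. For the rest of the section put $\alpha=(1-w_*)/2$, and let $\beta$ be the corresponding constant of Lemma 4.

**Lemma 11.** *Typically, for all $s\le t$,*

$$N_\alpha(s,t)\ge\alpha(t-s)-C_0n. \tag{9}$$

*Consequently a fixed open disc of radius $\eta$ typically does not stay inside the hull for more than $L_0n$ consecutive steps, where $L_0=\alpha^{-1}\big(C_0+4/(\pi\beta\eta^2)\big)$. In particular, there is no resting shape.*

*Proof.* At a non-narrow step, $\omega_k\ge1-\alpha$, so $\omega_k-w_*\ge\alpha$. At a narrow step, $\omega_k-w_*\ge\alpha-1$. Now (3) gives (9), and Corollary 5 gives the second statement. All hulls close enough to a given convex body contain a common disc, which gives the third. ∎

### 4.1. Proof of Condensation

**Theorem 12.** *Assume that $\nu$ has no atoms and that $V_0\le D^2n$. For every $\varepsilon\in(0,1)$ and every integer $A\ge1$ there are $L$ and $C$, depending only on $\nu,D,\varepsilon,A$, such that the following holds with probability at least $1-CT/n^2$. Every interval of $Ln$ steps in $[0,T]$ contains $An$ consecutive steps during which at least $(1-\varepsilon)n$ agents stand still within distance $\varepsilon$ of the initial centroid $c_0$.*

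The conclusion is false for unit jumps. By the proof of Theorem 7, agents equally spaced on a circle of radius $1/2$ remain near that circle, with probability tending to $1$, for any fixed multiple of $n$ steps.

*Proof.* By Lemma 11 and (6), the swarm repeatedly becomes nearly collinear. We show that most agents have then been standing still for a long time, and that agents which stand still for so long must be close to each other.

#### 4.1.1. Preliminaries

The first lemma extends Lemma 11 from discs to segments. A segment encloses no area. But an agent at a small height $y$ above its middle has a normal cone of angle $O(y)$, and so it leaves slowly. Since $\int dy/y$ diverges at $0$, the departures cannot keep up with the arrivals.

**Lemma 13.** *Let $0<a\le1/2$ and $R>0$, and put*

$$A_0=e^{1/(\alpha\beta a^2)}+3+2C_0/\alpha .$$

*Typically, no segment of length $6a$ contained in $B(c_0,R)$ stays inside the hull for more than $A_0n$ consecutive steps.*

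*Proof.* Put $b=\frac a2e^{-1/(\alpha\beta a^2)}$. Choose finitely many reference segments of length $6a$, so that every segment in question has its endpoints within $b$ of those of a reference segment. Their number depends only on $a$, $b$ and $R$, so it suffices to treat one of them. Take coordinates in which its endpoints are $(\pm3a,0)$, and set

$$f(x,y)=\frac ay\quad\text{on }\Omega=[-a,a]\times[2b,a],\qquad f=0\text{ elsewhere.}$$

Then $\int f=2a^2\log\frac a{2b}=\frac2{\alpha\beta}$ and $\|f\|_\infty=e^{1/(\alpha\beta a^2)}$.

Suppose that $K_k$ contains a segment with endpoints within $b$ of $(\pm3a,0)$. Then $\Omega$ lies within distance $1$ of $K_k$. We claim that

$$\int f(x_k(u))\,d\sigma(u)\le1. \tag{10}$$

Let $x_k(u)=(x,y)\in\Omega$, where $u=(\sin\theta,\cos\theta)$ and $|\theta|\le\pi$. The hull contains points $(x\pm\frac32a,y_\pm)$ with $|y_\pm|\le b$. Hence

$$\pm\tfrac32a\sin\theta\le(y-y_\pm)\cos\theta,\qquad\text{where }0<y-y_\pm\le\tfrac32y .$$

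It follows that $\cos\theta>0$ and $|\theta|\le|\tan\theta|\le y/a$. Every other vertex in $\Omega$ lies below the supporting line at $(x,y)$, so its height is at most $y+2a|\tan\theta|\le3y$.

Let $y_0$ be the least height of a vertex in $\Omega$. Then only directions with $|\theta|\le3y_0/a$ contribute to (10), and the integrand is at most $a/y_0$. The integral is at most $6/(2\pi)<1$, as claimed.

If the segment stays in the hull for $s\le k<t$, then Lemma 4, (9) and (10) give

$$2(t-s)-2C_0n/\alpha\le(t-s)+(\|f\|_\infty+3)n .$$

This is the bound $t-s\le A_0n$. ∎

The next lemma is the only place where the absence of atoms is used. Put

$$\psi(\delta)=\sqrt\delta+\sup_x\nu\big([x,x+\sqrt\delta]\big),$$

so that $\psi(\delta)\to0$ as $\delta\to0$.

**Lemma 14.** *Given $\mathcal F_k$, the expected number of landings at step $k$ in a fixed strip of width $\delta\le1$ is at most $\psi(\delta)$.*

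*Proof.* Use (1), and let $e$ be a unit normal to the strip. The directions with $|\langle u,e\rangle|<\sqrt\delta$ have $\sigma$-measure at most $\sqrt\delta$. For any other direction, landing in the strip confines $\ell$ to an interval of length at most $\sqrt\delta$. ∎

#### 4.1.2. From a Strip to a Point

Set

$$\varepsilon_1=\frac{\varepsilon^2}{72D^2},\qquad a=\frac\varepsilon{18},\qquad R=\frac{3D}{\sqrt{\varepsilon_1}} .$$

Increasing $A$ only strengthens the theorem, so assume $A>A_0$. Choose $\delta\in(0,1/4]$ with $A\psi(4\delta)\le\varepsilon_1/6$. Put $\eta=\varepsilon_1\delta/6$ and $L=A+\lceil L_0\rceil+1$.

Choose a finite $(\delta/R)$-net of unit vectors $e'$, and consider the strips $\{z:|\langle z-c_0,e'\rangle|\le2\delta\}$. By Lemmas 1 and 14, typically each of them receives at most $\varepsilon_1n/3$ landings in any $An$ consecutive steps. Assume this, together with the conclusions of Lemma 2, of Lemma 13, and of Lemma 11 for the disc $B(c_0,\eta)$.

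Any interval of $Ln$ steps contains a time $t$, at least $An$ steps after its start, at which $B(c_0,\eta)\not\subset K_t$. By (6), all but $2\eta n/\delta=\varepsilon_1n/3$ agents then satisfy $|y_i|\le\delta$. Moreover,

$$\sum_i|p_i(t)-c_0|^2=V_t+n|c_t-c_0|^2\le3D^2n,$$

so all but $\varepsilon_1n/3$ agents lie in $B(c_0,R)$. The agents with both properties lie in a single one of the chosen strips. At most $\varepsilon_1n/3$ of them have moved during the last $An$ steps, since the last jump of any such agent landed in that strip.

We have found a set $S$ of at least $(1-\varepsilon_1)n$ agents in $B(c_0,R)$ that stood still during those $An$ steps. The segment joining any two of them stayed in the hull throughout. By Lemma 13, $S$ has diameter less than $6a=\varepsilon/3$.

Finally, $\sum_{i\in S}(p_i(t)-c_t)=-\sum_{i\notin S}(p_i(t)-c_t)$. By the Cauchy–Schwarz inequality, the distance from the centroid of $S$ to $c_t$ is at most

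$$\frac{\sqrt{\varepsilon_1n\cdot2D^2n}}{n/2}=\frac\varepsilon3 .$$

Since $|c_t-c_0|\le\eta\le\varepsilon/3$, every agent of $S$ is within $\varepsilon$ of $c_0$. This proves Theorem 12. ∎

**Corollary 15.** *Assume that $\nu$ has no atoms, and let $\varepsilon\in(0,1)$. There is $C=C(\nu,\varepsilon)$ such that, for $n\ge C$ and any distinct initial positions, the first time at which $(1-\varepsilon)n$ agents lie in a disc of radius $\varepsilon$ has expectation at most $C(n+V_0)$.*

*Proof.* By (4) and optional stopping, the expected time to reach $\{V\le4n\}$ from a value $V$ is at most $4V/\bar\ell$. From there, Theorem 12 with $D=2$ and $T=Ln$ gives success within $Ln$ steps with probability at least $1/2$. By (4), the expected value of $V$ after such an attempt is at most $(4+L)n$. An attempt together with the following return therefore takes $O(n)$ expected steps, and the expected number of attempts is at most $2$. ∎

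If $\nu$ has a bounded density, then $\psi(\delta)=O(\sqrt\delta)$. For $A=1$ the choices above then give $L\le\exp(C/\varepsilon^2)$, with $C$ depending on $\nu$ and $D$. We do not expect this dependence on $\varepsilon$ to be sharp.

## 5. Conclusion

We determined the resting shapes of a swarm of jumping agents with backward half-plane sensors, for every bounded jump law. A hull that keeps a fixed disc must usually be almost as wide as the longest jump in every direction. On the other hand, its mean width cannot stay above $\mathbb E\ell^2/\mathbb E\ell$. For unit jumps these two numbers agree, and the resting shapes are the bodies of constant width $1$. For any other law they conflict and no shape rests. If the law has no atoms, almost all agents collect near one point within linear time.

Two questions remain open. For atomless laws, Theorem 12 shows that the swarm is condensed during a positive fraction of the time, but not that this fraction tends to $1$. For unit jumps, we have not excluded that a swarm becomes nearly collinear, in which case Theorem 6 no longer applies. Nor do we know whether the disc is selected among the bodies of constant width at times much longer than $n$.

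## Appendix A. Proof of Lemma 3

The hull has diameter at most $2$ and width at most $1-\alpha$ in some direction. Choose coordinates so that

$$K_k\subset Q=[-1,1]\times[-b,b],\qquad b=(1-\alpha)/2 .$$

After a reflection, we may assume that $E^+=E\cap([-2,2]\times[0,2])$ carries at least half of the area of $E$.

Call a jump from $z$ to $z-\ell u$ *free* if $\langle z,u\rangle>\max_{z'\in Q}\langle z',u\rangle$. If all other agents are in $Q$, an agent at $z$ that draws $(u,\ell)$ performs this jump. We follow one agent and require the others to stay put. By (2) and independence, this requirement costs at most a factor $4$ in probability per step.

**Step 1: leaving the hull.** Let $I=[\frac12-\frac\alpha4,\frac12+\frac\alpha4]$ and $S=[-2,2]\times I$. Fix $\ell\ge1-\alpha/4$, and let $u=(\sin\theta,\cos\theta)$ with $0<\theta<\pi$.

The height of $x_k(u)$ is a nonincreasing step function of $\theta$. Hence the height $Y(\theta)$ of the landing point $x_k(u)-\ell u$ jumps only downward, and between jumps $Y'=\ell\sin\theta\le1$. Also,

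$$Y(0+)\le b-\ell<\min I,\qquad Y(\pi-)\ge\ell-b\ge\max I .$$

To cross $I$ upward at speed at most $1$, the function $Y$ must lie in $I$ on a set of angles of measure at least $|I|=\alpha/2$. By (1) and (2), with probability at least $\frac\alpha{16\pi}\,\nu([1-\frac\alpha4,1])$, exactly one agent jumps at step $k$ and it lands in $S$.

**Step 2: reaching a point above the target.** Let $U$ be the set of unit vectors within angle $1/20$ of $(0,1)$, and let $Z=[-3,3]\times[\frac34,\infty)$. Since $\frac14\cos\frac1{20}>4\sin\frac1{20}$, every jump from a point of $Z$ with $u\in U$ is free. This remains true after adding positive multiples of vectors of $U$ to the take-off point.

We claim that every point of $S$ is joined to every $z'\in[-2,2]\times[1,4]$ by a finite chain of free unit jumps. Let $X$ be large. The chain has four parts.

1. From $(x,y)$ with $y\in I$, jump with $u=(-\sin\phi,\cos\phi)$ and then with $u=(-\sin\phi,-\cos\phi)$. This leads to $(x+2\sin\phi,y)$. The two jumps are free if
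$$(y-b)\cos\phi>(1+x)\sin\phi,\qquad(\cos\phi-y-b)\cos\phi>(1+x+\sin\phi)\sin\phi .$$
Both $y-b$ and $1-y-b$ are at least $\alpha/4$. So for small $\phi>0$ these conditions hold for all $x\le X$. Repeating the zigzag, we reach an abscissa in $[X,X+1]$.

2. Make $\lfloor X/2\rfloor$ jumps with $u=(1,-1)/\sqrt2$. They are free, because $\langle z,u\rangle\ge(X-1)/\sqrt2-X/2>2$ throughout. The height is now at least $X/3$.

3. Jump with $u=(1,0)$ as long as the abscissa exceeds $1$. These jumps are free, and they end at a point $z''$ with abscissa in $(0,1]$.

4. The vector $z''-z'$ has a large length $d$ and is nearly vertical. It is the sum of $N=2\lceil d/2\rceil$ unit vectors that make the angles $\pm\arccos(d/N)$ with it alternately. For large $X$ these vectors lie in $U$. Since $z'\in Z$, the corresponding jumps from $z''$ to $z'$ are free.

Freeness is an open condition. Given $\rho>0$, the chain therefore stays free and ends within $\rho$ of $z'$ when its starting point, directions and lengths are slightly perturbed. These perturbations have positive probability, because $1$ lies in the support of $\nu$. By compactness of $S$, the agent reaches $B(z',\rho)$ within a bounded number of steps and with probability bounded below. Both bounds depend only on $\alpha$, $\nu$, $z'$ and $\rho$.

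**Step 3: the last two jumps.** Let $v=(0,2\cos\frac1{40})$, which is the sum of two distinct vectors in the interior of $U$. By the inverse function theorem there is an absolute constant $\rho\in(0,1/5)$ such that, for all $\ell,\ell'\in[1-\rho,1]$, the image of

$$U\times U\ni(u,u')\mapsto\ell u+\ell'u'$$

contains $B(v,2\rho)$. In angular coordinates this map has Jacobian of absolute value at most $1$.

Cover $[-2,2]\times[0,2]$ by a fixed finite family of discs $B(z_0,\rho)$ centered in it. One of them meets $E^+$ in a set $E'$ whose area is at least an absolute constant times that of $E$. By Step 2, we may bring the agent to within $\rho$ of $z'=z_0+v$.

From there, for any $\ell,\ell'\in[1-\rho,1]$, every point of $E'$ can be reached by two jumps with $u,u'\in U$. The last take-off point lies in $Z$, so both jumps are free. By the bound on the Jacobian, the agent draws such a pair of jumps with probability at least

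$$\nu([1-\rho,1])^2\,\frac{\operatorname{area}(E')}{(2\pi)^2}.$$

Multiplying the bounds from the three steps, with a factor $1/4$ for each time step after the first, proves the lemma. ∎

## References

[1] H. Ando, Y. Oasa, I. Suzuki, and M. Yamashita, *Distributed memoryless point convergence algorithm for mobile robots with limited visibility*, IEEE Trans. Robot. Autom., 15 (1999).

[2] A. Barel, T. Dagès, R. Manor, and A. M. Bruckstein, *Probabilistic gathering of agents with simple sensors*, SIAM J. Appl. Math., 81 (2021); arXiv:1902.00294.

[3] A. Barel, R. Manor, and A. M. Bruckstein, *Come together: Multi-agent geometric consensus*, arXiv:1902.01455.

[4] L. I. Bellaiche and A. M. Bruckstein, *Continuous time gathering of agents with limited visibility and bearing-only sensing*, arXiv:1510.09115.

[5] N. Gordon, I. A. Wagner, and A. M. Bruckstein, *Gathering multiple robotic a(ge)nts with limited sensing capabilities*, in Ant Colony Optimization and Swarm Intelligence, Springer, 2004.

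[6] M. Grinfeld, S. Volkov, and A. R. Wade, *Convergence in a multidimensional randomized Keynesian beauty contest*, Adv. Appl. Probab., 47 (2015); arXiv:1301.0887.

[7] D. Rabinovich and A. M. Bruckstein, *Erratic extremism causes dynamic consensus*, arXiv:1809.06049.

[8] I. Suzuki and M. Yamashita, *Distributed anonymous mobile robots: Formation of geometric patterns*, SIAM J. Comput., 28 (1999).
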